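# Sharp Bounds on the Speed-Up of the Split Bregman Method by Splitting the Data-Fitting Term

Claude

*Autonomous unpublished manuscript*

**Abstract.** For regularized least-squares problems, the split Bregman (SB) method is the case $\rho=1$ of an alternating direction method of multipliers (ADMM) that also splits the data-fitting term, with penalty parameter $\rho$. Nien and Fessler, who observed this, suggested that other values of $\rho$ should give a faster algorithm. We determine the largest possible speed-up, up to absolute constants, for general convex regularizers. Suppose that the two-split ADMM halves its primal-dual error every $N$ iterations, and put $r=(1+\rho)^2/\rho$ and $Q=\min\{r^2/N,r\}$. Then the SB method halves its error in $O(N\operatorname{median}\{1,Q^{1/2},N\})$ iterations with the same regularizer penalty, and in $O(N\operatorname{median}\{1,Q^{1/3},N\})$ iterations with an explicitly retuned one. Both bounds are sharp over the whole range of $N$ and $\rho$. When the analysis matrix and the transposed system matrix have nontrivial null spaces, as in image restoration, it follows that the extra split can reduce the iteration count $K$ of the optimally tuned SB method to order $K^{3/4}$, and no further. For $\ell_1$ regularizers, the same exponent governs local convergence however many scalar splits of the data-fitting term are used.

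## 1. Introduction

This paper compares two algorithms for the regularized least-squares problem
$$\min_x\ \tfrac12\|y-Ax\|^2+\Phi(\Theta x),\tag{1.1}$$
with data $y$, system matrix $A$, analysis matrix $\Theta$, and a closed proper convex function $\Phi$. Anisotropic total-variation restoration, for example, takes $\Phi=\|\cdot\|_1$ and a finite difference matrix $\Theta$. The split Bregman (SB) method of Goldstein and Osher [11] introduces $v=\Theta x$, a multiplier $p$ and a penalty parameter $\eta>0$, and iterates
$$\begin{cases}
x^{k+1}=\operatorname{argmin}_x\ \tfrac12\|y-Ax\|^2+\langle p^k,\Theta x\rangle+\tfrac\eta2\|\Theta x-v^k\|^2,\\
v^{k+1}=\operatorname{argmin}_v\ \Phi(v)-\langle p^k,v\rangle+\tfrac\eta2\|\Theta x^{k+1}-v\|^2,\\
p^{k+1}=p^k+\eta(\Theta x^{k+1}-v^{k+1}).
\end{cases}\tag{1.2}$$
The *two-split ADMM* also introduces $u=Ax$, with its own penalty parameter $\rho>0$. Splits of this kind are common in imaging [1, 15].

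Nien and Fessler [14] noticed that $\rho=1$ gives back (1.2), and suggested that a good choice of $(\rho,\eta)$ should therefore beat the SB method. They computed convergence rates for $\Phi=\frac\alpha2\|\cdot\|^2$ and circulant matrices on the three lines $\rho=1$, $\eta=\alpha$ and $\rho=\eta/\alpha$. In their image restoration setting, the extra split helped only when $\eta$ was badly chosen. This leaves open whether it can improve substantially on an optimally tuned SB method, and by how much.

Other work optimizes the penalty or the metric of a given splitting under strong convexity [9, 10], analyzes local rates for $\ell_1$ problems [5], or identifies formulations that produce equivalent iterates [16]. Restarting improves error-bound complexity estimates by a square root [2, 13], but it changes the algorithm rather than the splitting. The closest analogue of our question is for Markov chains, where enlarging the state space can reduce the mixing time to about its square root at best [4]. França and Bento [8] used that analogy to compare distributed ADMM with gradient descent. We know of no earlier sharp comparison of the SB method with the two-split ADMM.

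We give such a comparison for every convex $\Phi$. Suppose that the two-split ADMM halves its distance to the primal-dual solution set every $N$ iterations, and put
$$r=\frac{(1+\rho)^2}{\rho},\qquad Q=\min\Big\{\frac{r^2}{N},\,r\Big\},\qquad \Gamma_\kappa=\operatorname{median}\{1,Q^\kappa,N\}.\tag{1.3}$$
We show that the largest possible speed-up is of order $\Gamma_{1/2}$ over the SB method with the same $\eta$, and of order $\Gamma_{1/3}$ over the SB method with its best penalty. The latter has four regimes:

| Range of $r$ | $r\le\sqrt N$ | $\sqrt N\le r\le N$ | $N\le r\le N^3$ | $r\ge N^3$ |
|---|---|---|---|---|
| Worst-case order of the best SB count | $N$ | $(Nr)^{2/3}$ | $Nr^{1/3}$ | $N^2$ |

The upper bounds hold for each individual problem. They require no smoothness, strong convexity or uniqueness of solutions.

Section 2 puts the two algorithms in a common form. Section 3 proves the upper bounds, and Section 4 treats any number of splits in the $\ell_1$ case. Section 5 constructs matching examples. Section 6 discusses parameter selection for image restoration, and Section 7 concludes.

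## 2. The two algorithms in a common form

All spaces are Euclidean, and a prime denotes the transpose. As in [14], we assume that $S=\begin{bmatrix}A\\ \Theta\end{bmatrix}$ has full column rank. We also assume that the optimality system
$$A'(Ax-y)+\Theta'p=0,\qquad p\in\partial\Phi(\Theta x)\tag{2.1}$$
is solvable. Its solutions form a product $X\times P$ of closed convex sets, and $Ax$ is constant on $X$.

The two-split ADMM has a multiplier $q$ for the constraint $u=Ax$. After each iteration we have $q=u-y$ and $p\in\partial\Phi(v)$, and we assume this at the start too. The *state* is $z=(t,w)$, where
$$t=\sqrt\rho\,u+q/\sqrt\rho,\qquad w=\sqrt\eta\,v+p/\sqrt\eta .\tag{2.2}$$
It determines $(u,q,v,p)$ through proximal mappings. One iteration finds $x=x^{k+1}$ and the next state from
$$\begin{gathered}
A'\big(q+\rho(Ax-u)\big)+\Theta'\big(p+\eta(\Theta x-v)\big)=0,\\
t^+=t+\sqrt\rho\,(Ax-u),\qquad w^+=w+\sqrt\eta\,(\Theta x-v).
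\end{gathered}\tag{2.3}$$
The SB method has state $w$ alone, and $Ax-y$ replaces $q+\rho(Ax-u)$. Its set of fixed points is
$$W_\eta=\{\sqrt\eta\,\Theta\hat x+\hat p/\sqrt\eta:\ \hat x\in X,\ \hat p\in P\}.$$
The fixed points of the two-split ADMM form $\{\hat t\}\times W_\eta$ for a single vector $\hat t$.

Put $\pi=p+\eta(\Theta x-v)$. Since $w^+=\sqrt\eta\,\Theta x+p/\sqrt\eta=\sqrt\eta\,v+\pi/\sqrt\eta$,
$$\|w\|^2-\|w^+\|^2-\|w^+-w\|^2=2\langle w-w^+,w^+\rangle=2\langle v,p\rangle-2\langle\Theta x,\pi\rangle .\tag{2.4}$$
Adding the same identity for $t$ and using the first line of (2.3) gives
$$\|z\|^2-\|z^+\|^2=\|z^+-z\|^2+2\langle u,q\rangle+2\langle v,p\rangle .\tag{2.5}$$
This uses only the linear relations (2.2)–(2.3), so it also holds for the difference of any two solutions of those relations.

Now consider an SB run. Put $d_k=\operatorname{dist}(w^k,W_\eta)$ and $\sigma_k=\|w^{k+1}-w^k\|$. Apply (2.4) to the difference between the run and a fixed point $\hat w$, and then to the difference between the run and its shift by one step. Since $\partial\Phi$ is monotone, we get
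$$\|w^k-\hat w\|^2-\|w^{k+1}-\hat w\|^2=\sigma_k^2+2\langle v^k-\Theta\hat x,p^k-\hat p\rangle+2\|A(x^{k+1}-\hat x)\|^2,\tag{2.6}$$
$$\sigma_k^2-\sigma_{k+1}^2\ge2\|A(x^{k+2}-x^{k+1})\|^2 .\tag{2.7}$$
All terms on the right are nonnegative, so $d_k^2-d_{k+1}^2\ge\sigma_k^2$. These are standard ADMM estimates [7, 12]. In both algorithms the state map is firmly nonexpansive, the step lengths do not increase, and the state converges to a fixed point.

For $0<R\le\infty$, the *halving time* is the least integer $N\ge1$ such that $N$ iterations reduce the distance of the state to the fixed point set by at least half, whenever that distance is at most $R$. We denote it by $N_R(\rho,\eta)$ for the two-split ADMM and by $N_R^{\rm SB}(\eta)$ for the SB method. The limits as $R\downarrow0$ are the *local* halving times, written with $R=0$.

A halving time $N$ means that $N\lceil\log_2(1/\epsilon)\rceil$ iterations give relative accuracy $\epsilon$. It is finite, for example, when $R<\infty$ and $\Phi$ is piecewise linear-quadratic (cf. [17]).

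## 3. Convergence rate comparison: the general convex case

Fix $R>0$, $\rho$, $\eta$ and an integer $N\ge N_R(\rho,\eta)$. Put $L=2N$ and $m=\min\{L,r\}$. We will show that every long SB run contains $L$ consecutive iterations which, after rescaling, stay close to a two-split run. The SB run must then make progress because the two-split run does.

**The SB penalty.** For a parameter $\gamma\ge0$, define
$$\omega=\frac{\rho}{\rho+(1+\rho)\gamma},\qquad c=\omega+\rho(1-\omega)=\frac{1+(1+\rho)\gamma}{1+(1+1/\rho)\gamma},$$
and
$$\bar\eta=\eta/c,\qquad \mu=\min\{c,1/c\}^{1/2},\qquad \nu=\omega\sqrt{r/c}.$$
We have $\omega^2\le\omega\le c$ and $r\omega^2\gamma=(1+\rho)\omega(1-\omega)\le c$. Together with the definitions, this gives
$$\nu^2\le r,\qquad \gamma\nu^2\le1,\qquad \mu^{-2}\le1+r\gamma,\qquad \sqrt\rho\,(1-\omega)=\gamma\sqrt r\,\omega .\tag{3.1}$$
Let $J$ be a positive integer, put $K=JL$, and suppose that
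$$J\ge256M,\qquad\text{where}\quad M=\max\Big\{\frac{\nu^2}{2L},\ 1+2r\gamma,\ \frac{m\nu^2}{K}\Big\}.\tag{3.2}$$
We claim that
$$N_R^{\rm SB}(\bar\eta)\le(2J+1)L .\tag{3.3}$$

**Choosing the window.** Take an SB run with penalty $\bar\eta$ and initial distance $\Delta\le R$, and mark its variables with bars. Sum the nonnegative quantities
$$(d_j^2-d_{j+L}^2)+K(\sigma_j^2-\sigma_{j+L}^2)+2L\|A(\bar x^{j+1}-\hat x)\|^2$$
over $K\le j<2K$. The first two terms contribute at most $L(d_K^2+K\sigma_K^2)\le L\Delta^2$. By (2.6), the third contributes at most $L\Delta^2$. Hence one of these quantities is at most $2\Delta^2/J$.

Renumber the iterates so that this happens at $j=0$. With $D=d_0^2-d_L^2$ and $E=\sigma_0^2-\sigma_L^2$,
$$D+KE+2L\|A(\bar x^1-\hat x)\|^2\le2\Delta^2/J .\tag{3.4}$$
To prove (3.3), it suffices to show that $d_L\le\Delta/2$.

Let $(\hat x,\hat p)$ give the point of $W_{\bar\eta}$ nearest to $\bar w^0$. Subtract from every variable its value at this solution, and replace $\Phi$ by $\Phi(\Theta\hat x+\cdot)-\Phi(\Theta\hat x)-\langle\hat p,\cdot\rangle$. This only translates the states of both algorithms. We may therefore assume that
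$$y=0,\qquad (0,0)\in X\times P,\qquad \Phi\ge0,\qquad\Phi^*\ge0,\qquad \|\bar w^0\|=d_0,$$
where $\Phi^*$ is the convex conjugate. Summing (2.6) and (2.7) gives
$$2\sum_{k=0}^{L-1}\Big(\langle\bar v^k,\bar p^k\rangle+\|A\bar x^{k+1}\|^2\Big)\le D,\qquad 2\sum_{k=0}^{L-1}\|A(\bar x^{k+2}-\bar x^{k+1})\|^2\le E .\tag{3.5}$$

**An approximate two-split run.** Put $s_1=\mu/\sqrt c$ and $s_2=\mu\sqrt c$. Both lie in $(0,1]$. Define
$$\tilde x^{k+1}=s_1\bar x^{k+1},\quad \tilde v^k=s_1\bar v^k,\quad \tilde p^k=s_2\bar p^k,\quad \tilde u^k=\tilde q^k=\omega A\tilde x^{k+1}.$$
Then
$$\begin{aligned}
\tilde q^k+\rho(A\tilde x^{k+1}-\tilde u^k)&=s_2A\bar x^{k+1},\\
\tilde p^k+\eta(\Theta\tilde x^{k+1}-\tilde v^k)&=s_2\big(\bar p^k+\bar\eta(\Theta\bar x^{k+1}-\bar v^k)\big).
\end{aligned}$$
By the SB $x$-update, these vectors satisfy the first line of (2.3). Their state (2.2) is
$$\tilde z^k=(\tilde t^k,\mu\bar w^k),\qquad \tilde t^k=\mu\nu A\bar x^{k+1}.$$
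By the last identity in (3.1), its successor under (2.3) is $((1+\gamma)\tilde t^k,\mu\bar w^{k+1})$. The only discrepancy between consecutive steps is thus $\delta^k=\tilde t^k-(1+\gamma)\tilde t^{k-1}$. By (3.5) and (3.1),
$$\sum_{k=1}^{L-1}\|\delta^k\|^2\le\mu^2\nu^2(E+\gamma^2D)\le\mu^2(\nu^2E+\gamma D).\tag{3.6}$$

The rescaled pair $(\tilde v^k,\tilde p^k)$ need not lie on the graph of $\partial\Phi$. However, if $p\in\partial\Phi(v)$ and $\bar p\in\partial\Phi(\bar v)$, the Fenchel–Young inequality and $\Phi,\Phi^*\ge0$ give
$$\begin{aligned}
\langle v-s_1\bar v,\,p-s_2\bar p\rangle&\ge\Phi(v)+\Phi^*(p)-s_2\big(\Phi(v)+\Phi^*(\bar p)\big)-s_1\big(\Phi(\bar v)+\Phi^*(p)\big)\\
&\ge-\Phi(\bar v)-\Phi^*(\bar p)=-\langle\bar v,\bar p\rangle .
\end{aligned}\tag{3.7}$$

**Comparison with a true run.** Let $z^k=(t^k,w^k)$ be the two-split run from $z^0=(0,\mu\bar w^0)$. Put
$$a_k=\|z^k-\tilde z^k\|,\qquad b_{k+1}=\big\|z^{k+1}-((1+\gamma)\tilde t^k,\mu\bar w^{k+1})\big\|,\qquad \tau_k=\|t^k-\tilde t^k\|.$$
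Note that $a_0=\mu\nu\|A\bar x^1\|$ and $\langle u^k-\tilde u^k,q^k-\tilde q^k\rangle=\tau_k^2/r$. Applying (2.5) to the difference of the two sequences and using (3.7), we obtain
$$b_{k+1}^2\le a_k^2+2\langle\bar v^k,\bar p^k\rangle-2\tau_k^2/r .\tag{3.8}$$

We accumulate this inequality in two ways. First, $a_k\le b_k+\|\delta^k\|$ for $k\ge1$. Induction, (3.5) and the Cauchy–Schwarz inequality give
$$b_L\le(a_0^2+D)^{1/2}+\Big(L\sum\|\delta^k\|^2\Big)^{1/2}.$$
Second, $a_k^2\le b_k^2+2\tau_k\|\delta^k\|\le b_k^2+2\tau_k^2/r+\frac r2\|\delta^k\|^2$ for $k\ge1$. Hence
$$b_L^2\le a_0^2+D+\frac r2\sum\|\delta^k\|^2.$$
Together these give $b_L^2\le2\big(a_0^2+D+m\sum\|\delta^k\|^2\big)$. By (3.6), (3.1), (3.4) and (3.2),
$$\Big\|\frac{w^L}{\mu}-\bar w^L\Big\|^2\le2\Big(\nu^2\|A\bar x^1\|^2+(1+2r\gamma)D+m\nu^2E\Big)\le\frac{4M\Delta^2}{J}\le\frac{\Delta^2}{64}.\tag{3.9}$$

**Progress of the SB run.** We have $\|z^0\|\le\mu\Delta\le R$, and $L$ iterations halve the distance twice. So $w^L$ is within $\mu\Delta/4$ of $\sqrt\eta\,\Theta x^\circ+p^\circ/\sqrt\eta$ for some $(x^\circ,p^\circ)\in X\times P$. By (3.9),
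$$\|\bar w^L-w^\circ/\mu^2\|\le3\Delta/8,\qquad\text{where}\quad w^\circ=\sqrt{\bar\eta}\,\Theta(s_2x^\circ)+s_1p^\circ/\sqrt{\bar\eta}.$$
The sets $X$ and $P$ are convex and contain $0$, so $w^\circ\in W_{\bar\eta}$. Since $\|\bar w^L\|\le d_0$,
$$d_L\le\|\bar w^L-w^\circ\|\le(1-\mu^2)d_0+3\mu^2\Delta/8 .$$
If $d_L>\Delta/2$, then $d_0-d_L\ge\mu^2(d_0-3\Delta/8)>\mu^2\Delta/8$, and so $D>\mu^2\Delta^2/8$. But (3.4), (3.2) and $M\ge\mu^{-2}$ give $D\le\mu^2\Delta^2/128$. This contradiction proves (3.3).

It remains to choose $\gamma$ and $J$. For $\kappa\in\{1/3,1/2\}$, put $G=\max\{1,Q^\kappa\}$. Note that $mr/L\le Q$.

### 3.1. Case I: $\kappa=1/3$ and $G\le N$

Take $\gamma=G/r$, which gives
$$\bar\eta=\eta\,\frac{1+\rho+G}{1+\rho+\rho G}.\tag{3.10}$$
Then $\nu^2\le r/G$, so $m\nu^2/L\le G^2$. Also $1+2r\gamma\le3G$. Finally, $\nu^2/(2L)\le r/(4NG)\le G$, because either $r\le N$ or $r=Q=G^3$. Thus $J=\lceil768G\rceil$ satisfies (3.2), and (3.3) gives $N_R^{\rm SB}(\bar\eta)\le3100\,NG$.

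### 3.2. Case II: $\kappa=1/2$ and $G\le N$

Take $\gamma=0$, so that $\bar\eta=\eta$ and $\nu^2=r$. Again $m\nu^2/L\le G^2$. Also $\nu^2/(2L)\le G$, because either $r\le N$ or $r=Q=G^2$. The same $J$ gives $N_R^{\rm SB}(\eta)\le3100\,NG$.

### 3.3. Case III: $G>N$

Here we transfer an error bound, much as conductance is transferred in [4]. Let $w$ be an SB state for the penalty $\eta$, at distance $d\in(0,R]$ from $W_\eta$. Let $x$ be its $x$-update and $\sigma$ its step length. Define $t$ by $u=Ax$ and $q=Ax-y$. By (2.3), the two-split step from $(t,w)$ also has length $\sigma$, and no later step is longer.

This two-split run starts at distance at least $d$ from its fixed point set, and it converges. Its first iterate at distance at most $d$ has distance at least $d-\sigma$. The next $N$ steps halve that distance, so $N\sigma\ge(d-\sigma)/2$, that is, $\sigma\ge d/(2N+1)$.

Hence SB runs starting within distance $R$ satisfy $d_{k+1}^2\le\big(1-(2N+1)^{-2}\big)d_k^2$, and
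$$N_R^{\rm SB}(\eta)\le\lceil(2N+1)^2\ln4\rceil\le13N^2.$$

The three cases prove the following result. The statement for $R=0$ follows by taking $R$ small.

**Theorem 1.** *Let $0\le R\le\infty$, let $N\ge N_R(\rho,\eta)$ be an integer, and define $\Gamma_\kappa$ by (1.3). Then*
$$N_R^{\rm SB}(\eta)\le3100\,N\,\Gamma_{1/2},\qquad N_R^{\rm SB}(\bar\eta)\le3100\,N\,\Gamma_{1/3}.$$
*Here $\bar\eta$ is given by (3.10) with $G=\Gamma_{1/3}$ if $Q\le N^3$, and $\bar\eta=\eta$ otherwise.*

## 4. Convergence rate comparison with any number of splits: the $\ell_1$ case

One might hope to gain more by splitting the data-fitting term repeatedly. Let $\Phi=\|\cdot\|_1$, and consider a *scalar splitting*
$$\begin{gathered}
\min\ \frac{h_0}2\|Ax-y\|^2+\sum_i\frac{h_i}2\|u_i\|^2+\Phi(v)\\
\text{s.t.}\quad v=\Theta x,\qquad u_i=\beta_{i0}(Ax-y)+\sum_j\beta_{ij}\xi_j .
\end{gathered}\tag{4.1}$$
There are finitely many auxiliary vectors $u_i$ and $\xi_j$, and the $\beta_{ij}$ are scalars. We take $h_0\ge0$ and $h_i\in[0,\infty]$, where $h_i=\infty$ imposes $u_i=0$. We require that minimizing over the auxiliary vectors returns $\frac12\|Ax-y\|^2$, that is,
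$$h_0+\min_\alpha\sum_ih_i\,\ell_i(\alpha)^2=1,\qquad \ell_i(\alpha)=\beta_{i0}+\sum_j\beta_{ij}\alpha_j .\tag{4.2}$$

Apply ADMM with blocks $(x,\xi)$ and $(u,v)$ and arbitrary positive penalties $\rho_i$ and $\eta$. The state consists of $w$ and the vectors $t_i=\sqrt{\rho_i}\,u_i+q_i/\sqrt{\rho_i}$. By (4.2), the $w$-components of the fixed points form $W_\eta$. Suppose that the local halving time is at most the integer $N$, and put $L=2N$.

**Reduction to cones.** Translate a solution of (2.1) to the origin. Near the origin, the graph of $\partial\Phi$ is then the graph of the normal cone map of a product $C$ of sets $\mathbb R$, $\{0\}$, $[0,\infty)$ and $(-\infty,0]$. So near the corresponding fixed points, both algorithms coincide with those for the *cone problem*, in which $y=0$ and $\Phi$ is the indicator function of $C$.

The state maps of a cone problem are positively homogeneous. Its ADMM halving time is therefore at most $N$ for $R=\infty$. Conversely, a common bound on the SB halving times of all the cone problems holds in a neighborhood of each point of $W_{\bar\eta}$. This set is compact, because $P$ lies in the unit cube and (1.1) is coercive. Such a bound therefore also bounds $N_0^{\rm SB}(\bar\eta)$. It suffices to treat a cone problem, with $\bar\eta$ independent of $C$.

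In a cone problem, $X$ and $P$ are cones and $AX=\{0\}$. Thus $W_\eta$ does not depend on $\eta$, and $(0,w)$ is an ADMM fixed point for each $w\in W_\eta$. Moreover, the graph of $\partial\Phi$ is invariant under separate positive scalings of $v$ and $p$.

**The comparison.** Write $e_i=\beta_{i0}Ax+\sum_j\beta_{ij}\xi_j$ and $\pi_i=q_i+\rho_i(e_i-u_i)$. The update of the first block is
$$A'\Big(h_0Ax+\sum_i\beta_{i0}\pi_i\Big)+\Theta'\pi=0,\qquad\sum_i\beta_{ij}\pi_i=0\quad\text{for all }j.\tag{4.3}$$
By (2.4), identity (2.5) holds with $\langle u,q\rangle$ replaced by $h_0\|Ax\|^2+\sum_i\langle u_i,q_i\rangle$.

Set $\gamma=L^{-2/3}$. Given $e_i$, choose
$$u_i=\frac{\rho_ie_i}{(1+\gamma)\rho_i+\gamma h_i},\qquad q_i=h_iu_i,\tag{4.4}$$
which is read as $u_i=0$ and $q_i=\rho_ie_i/\gamma$ if $h_i=\infty$. Then $t_i^+=(1+\gamma)t_i$, and $\pi_i=g_ie_i$ for a scalar $g_i>0$. Identity (2.4) for this block gives $\gamma\|t_i\|^2\le g_i\|e_i\|^2$.

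Let $\alpha$ minimize $\sum_ig_i\ell_i(\alpha)^2$, and put
$$c=h_0+\sum_ig_i\ell_i(\alpha)^2,\qquad\bar\eta=\eta/c .\tag{4.5}$$
By (4.2), $c>0$.

Take an SB run with penalty $\bar\eta$, and choose the window (3.4) with $J=\lceil256L^{1/3}\rceil$ and $K=JL$. We do not translate again. The bounds on $A\bar x$ in (3.5) still hold because $A\hat x=0$. Define
$$\tilde x=\bar x/\sqrt c,\qquad\tilde v=\bar v/\sqrt c,\qquad\tilde p=\sqrt c\,\bar p,\qquad\tilde\xi_j=\alpha_jA\tilde x,$$
and define $\tilde u_i^k,\tilde q_i^k$ by (4.4) with $e_i=\ell_i(\alpha)A\tilde x^{k+1}$. The optimality of $\alpha$ and the SB $x$-update imply (4.3).

The resulting state has components $\bar w^k$ and $\tilde t_i^k=\nu_iA\bar x^{k+1}$, for scalars $\nu_i$ with $\sum_i\nu_i^2\le1/\gamma$. As in (3.6), $\sum\|\delta^k\|^2\le E/\gamma+\gamma D$.

Compare with the true run from $(0,\bar w^0)$. All the comparison pairs now lie on their monotone graphs, so (3.8) is replaced by $b_{k+1}\le a_k$. Hence $b_L\le a_0+\sum\|\delta^k\|$, and (3.4) gives
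$$\|w^L-\bar w^L\|^2\le2\Big(\frac{\|A\bar x^1\|^2}{\gamma}+\frac{LE}{\gamma}+L\gamma D\Big)\le\frac{4\Delta^2}{J}\max\Big\{\frac1{2L\gamma},\frac1{J\gamma},L\gamma\Big\}\le\frac{\Delta^2}{64}.$$
Since $w^L$ is within $\Delta/4$ of $W_\eta=W_{\bar\eta}$, we get $d_L\le3\Delta/8$. The SB halving time is therefore at most $(2J+1)L\le1300N^{4/3}$. We have proved the following.

**Theorem 2.** *Let $\Phi=\|\cdot\|_1$. If ADMM applied to any scalar splitting (4.1), with any penalties, has local halving time at most $N$, then the penalty (4.5) gives $N_0^{\rm SB}(\bar\eta)\le1300\,N^{4/3}$.*

## 5. Sharpness of the bounds

We now construct problems that attain these bounds. The design comes from the tuned vibration absorber [6], read through the known analogy between splitting methods and passive networks (see, e.g., [3]). The SB method will have a slow oscillation that it cannot damp efficiently. The extra split creates a second, damped oscillation at the same frequency, which absorbs the first.

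We begin with *linear models*, in which $y=0$ and $\Phi(v)=\frac12\sum_ih_iv_i^2$ with $h_i\in[0,\infty]$. Their state maps $T$ are linear and nonexpansive, and their halving times do not depend on $R$.

Suppose that each iteration multiplies all variables by $1/(1-\zeta)$, where $\zeta\in\mathbb C\setminus\{1\}$. In terms of the variables at time $k+1$, (2.3) gives $\eta v+\zeta p=\eta\Theta x$ and $\pi=p+\eta\zeta v$. Since $p_i=h_iv_i$,
$$\pi_i=g_{h_i,\eta}(\zeta)(\Theta x)_i,\qquad g_{h,\eta}(\zeta)=\eta\,\frac{h+\eta\zeta}{\eta+h\zeta},\qquad g_{\infty,\eta}(\zeta)=\frac\eta\zeta .$$
The $u$-block is the same with $h=1$ and penalty $\rho$. Outside the *exceptional values* $0$, $-\rho$ and $-\eta/h_i$, the vector $x$ determines all the other variables. For such $\zeta$, the number $1/(1-\zeta)$ is an eigenvalue of $T$ if and only if
$$\det\Big(g_{1,\rho}(\zeta)A'A+\Theta'\operatorname{diag}\{g_{h_i,\eta}(\zeta)\}\Theta\Big)=0,\tag{5.1}$$
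and the corresponding mode has $x\ne0$. For the SB method, $g_{1,\rho}$ is replaced by $1$, and $-\rho$ is not exceptional.

Suppose that $T$ has spectral radius $\varrho<1$ and acts in dimension $e$. Then
$$\varrho^k\le\|T^k\|,\qquad\|T^{ek}\|\le e\varrho^k .\tag{5.2}$$
For the second inequality, take the invariant subspaces $\{0\}=V_0\subset\dots\subset V_e$ of a Schur form. For $z\in V_i$, the vector $T^kz$ is the sum of a vector in $V_{i-1}$ of norm at most $\|z\|$ and a remainder of norm at most $\varrho^k\|z\|$. Repeat this $e$ times. The remainders never grow.

### 5.1. Case I: $\rho\ge1$

Fix $N$ and $\kappa\in\{1/3,1/2\}$. Let $\varepsilon\le1/4$ be a small absolute constant, and assume that $G=\varepsilon\Gamma_\kappa\ge1$. Put
$$n=\min\{N,\rho\},\qquad Q_0=\rho n/N,\qquad\theta=(NG)^{-1/2},\qquad\lambda=(G/n)^{1/2}.$$
Since $r\le4\rho$, we have $Q\le16Q_0$. It follows that
$$G\le Q_0^\kappa,\qquad G\le4\varepsilon Q_0,\qquad G\le\varepsilon N .\tag{5.3}$$
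Thus $\lambda^2\le NG/n^2\le4\varepsilon$. So $\theta$, $\lambda$, $1/N$, $G\theta$ and $1/(n\theta)$ are all $o(1)$. Here and below, $o(1)$ tends to zero with $\varepsilon$, uniformly in the other parameters.

Take $Ax=\lambda x_1+x_2$, with the following rows of $\Theta$. The last three rows, and the unknown $x_3$, are present only if $\rho>N$. We put $\chi=1$ in that case and $\chi=0$ otherwise.

| $(\Theta x)_i$ | $x_1$ | $\theta x_1$ | $\theta x_2$ | $x_2/\sqrt N$ | $x_3/\sqrt N$ | $x_3$ |
|---|---|---|---|---|---|---|
| $h_i$ | $0$ | $\infty$ | $\infty$ | $\rho$ | $\infty$ | $\rho$ |

The rows with $h_i=\infty$ form an invertible matrix. Hence the only solution of (2.1) is zero, and $1$ is not an eigenvalue of either state map. Equation (5.1) becomes
$$\Big(Y(a+Z)+\lambda^2aZ\Big)\Big(\frac1{N\zeta}+H\Big)^{\chi}=0,\tag{5.4}$$
where
$$Y=\zeta+\frac{\theta^2}\zeta,\qquad Z=\frac{\theta^2}\zeta+\frac{\chi H}N,\qquad H=\frac{\rho+\eta\zeta}{\eta+\rho\zeta}.$$
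Here $a=g_{1,\rho}(\zeta)/\eta$ for the two-split ADMM, and $a=1/\eta$ for the SB method.

**The two-split ADMM is fast.** Take $\eta=\rho$, so that $H=1$. The second factor of (5.4), when present, vanishes only at $\zeta=-1/N$. For the first factor, put
$$\zeta=\theta\xi,\qquad b_1=\frac1{\rho\theta},\qquad b_2=\frac{\chi}{N\theta},\qquad b_3=\theta^2b_1.$$
Its roots satisfy
$$(\xi^2+1)\big[\xi(\xi+b_1)+(1+b_2\xi)(1+b_3\xi)\big]+\lambda^2\xi(\xi+b_1)(1+b_2\xi)=0 .$$
The coefficients of this quartic tend to those of $(\xi^2+1)^2$, so every root is $\pm i+o(1)$.

Put $b=b_1+b_2$, so that $1/(n\theta)\le b\le2/(n\theta)$. Dividing the quartic by $b^2\xi^2$ shows that $U=(\xi+1/\xi)/b$ satisfies
$$U^2+(1+o(1))U+f\,(1+o(1))=0,\qquad 0<f=\lambda^2/b^2\le n/N\le1 .$$
For small $f$, the roots are close to $-1$ and, in relative terms, to $-f$. For $f$ bounded away from zero, they are close to the roots of $U^2+U+f$, whose real parts are at most $-f/2$. Hence $\operatorname{Re}U\le-f/3$ for all $f\in(0,1]$, once $\varepsilon$ is small.

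Since $\operatorname{Re}(\xi+1/\xi)=(1+|\xi|^{-2})\operatorname{Re}\xi$, we obtain
$$\operatorname{Re}\zeta\le-\frac{\theta\lambda^2}{7b}\le-\frac{n\theta^2\lambda^2}{14}=-\frac1{14N}.$$
The exceptional values $-\rho$ and $-1$ can only give eigenvalues in $(0,1/2]$. Therefore $\varrho\le(1+1/(14N))^{-1}$. The state has dimension at most $7$, so (5.2) gives $N_R(\rho,\rho)=O(N)$.

**The SB method is slow.** Let $\eta>0$ be arbitrary if $\kappa=1/3$, and let $\eta=\rho$ if $\kappa=1/2$. Put $c=\rho/\eta$, so that $a=c/\rho$ and $H=(c+\zeta)/(1+c\zeta)$. We will find a nonexceptional root of (5.4) with $|1-\zeta|\le1+2\theta^2$.

First suppose that $\chi=1$ and $c>G$. The second factor vanishes when
$$N\zeta^2+c(N+1)\zeta+1=0.$$
This polynomial is positive at $0$ and negative at $-1/(cN)$. It has a root between them, and $1/(cN)<\theta^2$.

In all other cases, consider the disk $|\zeta-i\theta|\le\theta^2$. There $\theta^2/\zeta=-i\theta(1+o(1))$. If $\chi=1$, then $c\theta\le G\theta=o(1)$, so $H=c(1+o(1))+O(\theta)$. Thus $Z=(\chi c/N-i\theta)(1+o(1))$ on the disk. Since $a>0$, it follows that $a+Z\ne0$ and
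$$\Big|\frac{\lambda^2aZ}{a+Z}\Big|\le(1+o(1))\,\lambda^2\min\{a,|Z|\}\le(1+o(1))\,\theta^2 .$$
The last inequality follows from (5.3) in each case:

- If $\kappa=1/2$, then $G^2\le\rho n/N$, so $\lambda^2a=G/(n\rho)\le\theta^2$.
- If $\kappa=1/3$ and $\chi=0$, then $G^3\le\rho^2/N$, so $\lambda^2\le\theta$, while $|Z|=(1+o(1))\theta$.
- If $\kappa=1/3$, $\chi=1$ and $c\le G$, then $G^3\le\rho$, so $\lambda^2a\le G^2/(N\rho)\le\theta^2$.

On the boundary of the disk, $|Y|=(2+o(1))\theta^2$, and $Y(i\theta)=0$. By Rouché's theorem, (5.4) has a root in the disk. This root is not real, so it is not exceptional, and it satisfies $|1-\zeta|\le1+2\theta^2$.

By (5.2), we conclude that $N_R^{\rm SB}(\eta)\ge(\ln2)/(2\theta^2)\ge NG/3$.

### 5.2. Case II: $\rho<1$

We use the self-duality of ADMM [16]. In a linear model, the first line of (2.3) asks for $e\in\operatorname{range}S$ and $\varpi\perp\operatorname{range}S$ such that
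$$\varpi-(q,p)=\operatorname{diag}\{\rho I,\eta I\}\,\big(e-(u,v)\big).$$
For the SB method, the first block of this equation is replaced by equality of the first blocks of $e$ and $\varpi$.

Replace $S$ by a basis matrix of $(\operatorname{range}S)^\perp$, and replace $\rho,\eta,h_i$ by their reciprocals. This exchanges $e$ with $\varpi$ and $(u,v)$ with $(q,p)$. It leaves the states and both state maps unchanged. Since $r$ is also unchanged, the example for $1/\rho$ yields an example for $\rho$, again with $\eta=\rho$. It has at most four unknowns.

### 5.3. Case III: the $\ell_1$ regularizer

Suppose that $1/N\le\rho\le N$. The examples above then have two unknowns, and every $h_i$ is $0$ or $\infty$. Let $k$ be the number of rows with $h_i=0$.

Add an unknown $x_0$, and replace each such row $\ell(x)$ by the two rows $(x_0\pm\ell(x))/\sqrt2$. Append the row $\sqrt k\,x_0$ to $A$, with datum $\sqrt k\,(1+\sqrt2)$. Finally, take $\Phi=\|\cdot\|_1$.

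A solution of (2.1) has $x_0=1$, the other unknowns zero, $p_i=1$ on the new rows of $\Theta$, and $p_i=0$ on the others. Near this solution, $\partial\Phi$ is a translate of the linear model with $h_i=0$ on the new rows and $h_i=\infty$ on the others. That model has a unique fixed point. By convexity of the fixed point set, so does the $\ell_1$ problem.

In (5.1), $x_0$ decouples and the old block is unchanged. So the slow SB mode remains. For the two-split ADMM with $\eta=\rho$, the new roots solve $\zeta^2+2\rho\zeta+1=0$. If $\rho\ge1$, they are real and at most $-1/(2N)$. If $\rho<1$, they satisfy $|1-\zeta|\ge\sqrt2$. The exceptional value $-\rho$ is at most $-1/N$. By (5.2), the local halving time is still $O(N)$.

Fixing $\varepsilon$, we have proved the following.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $N\ge1$, $\rho>0$ and $\kappa\in\{1/3,1/2\}$ satisfy $\Gamma_\kappa\ge C$. Then there is a problem (1.1) with at most four unknowns such that, for every $R$,*
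$$N_R(\rho,\rho)\le CN,\qquad N_R^{\rm SB}(\eta)\ge N\Gamma_\kappa/C .$$
*The second inequality holds for $\eta=\rho$ if $\kappa=1/2$, and for every $\eta>0$ if $\kappa=1/3$. If $1/N\le\rho\le N$, the same bounds hold with $R=0$ for a problem with $\Phi=\|\cdot\|_1$ and three unknowns.*

When $\Gamma_\kappa<C$, Theorem 1 already limits the gain to a constant factor. Thus Theorem 1 gives the correct order in every regime. Taking $\rho=N$ shows that Theorem 2 is sharp, and that a single extra split attains it.

## 6. Parameter selection for image restoration problems

In the setting of [14, Section 4], $\Theta$ annihilates constant images and $A$ is a singular square blur matrix. Assume, more generally, that $\Theta$ and $A'$ have nontrivial null spaces. This restricts the useful range of $\rho$.

Translate a solution to the origin, and start the two-split ADMM with $w=0$.

- If $u=Ax^\circ$, where $x^\circ\ne0$ and $\Theta x^\circ=0$, then (2.3) gives $x=(1-1/\rho)x^\circ$, $w^+=0$ and $t^+=\frac\rho{1+\rho}t$.
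- If $u\ne0$ and $A'u=0$, then $x=0$, $w^+=0$ and $t^+=\frac1{1+\rho}t$.

Both modes must be halved in $N=N_R(\rho,\eta)$ steps. Bernoulli's inequality gives $1+\rho\le2N$ and $1+1/\rho\le2N$. Hence $Q\le r\le4N$ in Theorem 1.

Conversely, take the examples of Theorem 3 with $\rho=N$. Append to $A$ a zero row and a row that measures a new unknown on which $\Theta$ vanishes, both with zero data. Both null spaces are now nontrivial. For the two-split ADMM, (5.1) gains only the root $-1/N$, so the estimates remain valid. This proves the following.

**Corollary 4.** *If $\Theta$ and $A'$ have nontrivial null spaces, then for every convex $\Phi$ and every $R$,*
$$\inf_\eta N_R^{\rm SB}(\eta)\le5000\,\Big(\inf_{\rho,\eta}N_R(\rho,\eta)\Big)^{4/3},\qquad N_R^{\rm SB}(\eta)\le6200\,\Big(\inf_\rho N_R(\rho,\eta)\Big)^{3/2}.$$
*Neither exponent can be lowered, even for $\Phi=\|\cdot\|_1$ and $R=0$.*

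Theorem 1 also shows where to look for a good $\rho$. Any choice with $N^{-1/2}\le\rho\le N^{1/2}$ gains at most a constant factor. A larger gain requires $\max\{\rho,1/\rho\}$ to be well above $\sqrt N$, and in the present setting this quantity is below $2N$.

Halving times count the dual variables as well as the image. For $\rho=\eta/\alpha$, Nien and Fessler found the rate $\eta/(\eta+\alpha)$, which is arbitrarily fast for small $\eta$. That rate concerns $x$ alone. The second mode above has rate $\alpha/(\eta+\alpha)$, so their finding is consistent with Theorem 1. The separation in Theorem 3 does not depend on this distinction, because its slow SB modes have $x\ne0$.

## 7. Conclusions

Splitting the data-fitting term can beat the optimally tuned SB method by an unbounded factor, as the remark of Nien and Fessler suggests. We determined the order of the largest such factor as a function of $N$ and $\rho$. Under the null space conditions of image restoration, an SB iteration count $K$ can fall to order $K^{3/4}$ and no further. Without those conditions, the limit is $K^{1/2}$. For $\ell_1$ regularizers, additional scalar splits do not improve the local exponent $3/4$.

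The examples rely on a resonance, and we do not claim that typical images exhibit it. The constants have not been optimized. Sharp comparisons for matrix-valued or iteration-dependent penalties, and for the error in $x$ alone, remain to be found.
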